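\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\dt}{\Delta t}

\begin{document}

\title{An Elementary Proof of Convergence to the Responsive Distribution of a $G$-normal Random Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a $G$-normal random variable $X\sim\mathcal N(0,[\us^2,\os^2])$ and a test function $\phi$, the value $\mathbb E[\phi(X)]$ is attained by the terminal law of an optimally controlled diffusion. Pei, Peng, Yue and Zheng call this law the responsive distribution and approximate it by two coupled trinomial trees. We give a short proof of their convergence results for the value function, its second differences, the feedback control and the forward measures. We assume that $\us>0$, that $\phi$ is continuous with polynomial growth, and that the mesh ratio $\os^2\dt/h^2$ stays below a constant smaller than one. The ratio may reach one if $\phi''$ is continuous with polynomial growth. The tree and the diffusion use the same volatility at zero curvature.

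The proof rests on one energy estimate for the backward tree and one for the Fokker--Planck equation. It needs no viscosity theory for an auxiliary equation, and so removes the comparison hypothesis of the original argument. We also prove a fact which that argument takes for granted: unless $\phi$ is affine, the second spatial derivative of the value function vanishes only on a null set.
\end{abstract}

\section{Introduction}

Peng's $G$-expectation $\mathbb E$ describes random quantities whose volatility is known only to lie in an interval $[\us,\os]$; see \cite{Peng}. The limit law in its central limit theorem is the $G$-normal distribution $\mathcal N(0,[\us^2,\os^2])$. Throughout, $0<\us\le\os$, and we write
\[
\ua=\frac{\us^2}{2},\qquad \oa=\frac{\os^2}{2},\qquad
a(r)=\begin{cases}\oa,&r\ge0,\\ \ua,&r<0,\end{cases}
\qquad G(r)=a(r)\,r .
\]
Let $X$ be $G$-normal and let $\phi$ be continuous with polynomial growth. Then $\mathbb E[\phi(X)]=u(0,0)$, where $u$ is the continuous viscosity solution, of polynomial growth, of the backward $G$-heat equation
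\begin{equation}\label{eq:G}
u_t+G(u_{xx})=0\quad\text{in }(0,1)\times\R,\qquad u(1,\cdot)=\phi .
\end{equation}

The approximation of $u$ is well understood. Barles and Souganidis \cite{BS} proved a general convergence theorem for monotone schemes, Pooley, Forsyth and Vetzal \cite{PFV} studied uncertain volatility equations, and Kushner and Dupuis \cite{KD} developed the Markov chain method for control problems. Here we are concerned with the law that attains the value. Equation \eqref{eq:G} is the Bellman equation for maximizing $E[\phi(\int_0^1\sigma_t\,dB_t)]$ over controls with values in $[\us,\os]$, where $B$ is a Brownian motion. The optimal feedback produces the diffusion
\begin{equation}\label{eq:SDE}
dX^*_t=\sqrt{2a\bigl(u_{xx}(t,X^*_t)\bigr)}\;dB_t,\qquad X^*_0=0 .
\end{equation}
An equation with bounded, Borel and uniformly nondegenerate coefficients, such as this one, has a weak solution \cite[Theorem 2.6.1]{Kr80}. We shall see that all weak solutions of \eqref{eq:SDE} have the same marginals.

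\begin{definition}[Responsive distribution \cite{PPYZ}]
The \emph{responsive distribution} $\mu_\phi$ is the law of $X_1^*$.
\end{definition}

Pei, Peng, Yue and Zheng \cite{PPYZ} compute a discrete feedback with a backward trinomial tree and then transport probability with a forward tree. Their main result \cite[Theorem 4.3]{PPYZ} is that the forward measures converge to the marginals of $X^*$.\footnote{Numbering and comments on proofs refer to the April 2026 version of \cite{PPYZ}, whose main result assumes $\os^2\dt/h^2\le\frac12$. A revised version takes $\os^2\dt/h^2\le1$ and $\phi\in C_b^2$. Assumption~\ref{ass} below contains both settings.} They first show that the second differences of the discrete value function converge to $u_{xx}$. For this they treat $w=G(u_{xx})$ as a viscosity solution of the discontinuous equation $w_t+a(w)w_{xx}=0$, and adapt the method of \cite{BS} under an assumed comparison principle. They then apply Vitali's theorem to the controls and pass to the limit in a discrete weak formulation.

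We keep their variable $w$, but use only that its discrete version solves a \emph{linear} scheme with coefficients in $[\ua,\oa]$. The argument has three parts.
\begin{enumerate}
\item Summation by parts makes the second differences equicontinuous. Any limit of the backward tree is then a classical solution of \eqref{eq:G}, and hence equals $u$. Consistency and uniqueness for the $w$-equation play no role.
\item Any limit of the forward tree solves a Fokker--Planck equation with \emph{some} coefficient in $[\ua,\oa]$. A single Fourier identity shows that such a solution has a space--time density and is determined by its coefficient.
\item By the first part, this coefficient equals $a(u_{xx})$ wherever $u_{xx}\ne0$. The remaining set is null, except in the trivial case of affine $\phi$.
\end{enumerate}

The last fact is also used in \cite[Appendix A.7]{PPYZ}, where it is inferred from the fact that $a$ has finitely many jumps. That reason is not sufficient, as constant $\phi$ shows. We prove it in Appendix~\ref{app}, which is thus an addition to the original argument. Everything that replaces the original argument is in Sections~\ref{sec:back} and~\ref{sec:forw}. We use no result of \cite{PPYZ}, no general convergence theorem for schemes, and no regularity theory for fully nonlinear equations.

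The tools have classical sources. Lemma~\ref{lem:energy} is a discrete form of the $W^{1,2}_2$ estimate for one-dimensional equations with measurable coefficients; see Krylov \cite{Kr16} and Dong and Li \cite{DL}. Lemma~\ref{lem:FP} is known and is proved here for completeness. Its density bound is of Krylov's type \cite{Kr80}. Its uniqueness statement is of the kind proved by Pierre \cite[Chapter 6]{HPRY}, whom the revised version of \cite{PPYZ} cites, and by Belaribi and Russo \cite{BR}; the $H^{-1}$ method goes back to Brezis and Crandall \cite{BC}.

We have not found the statement on $\{u_{xx}=0\}$ in the literature. Angenent's theorem on zero sets \cite{An} needs differentiable leading coefficients. The unique continuation theorem of Banerjee and Garofalo \cite{BG} needs a nonlinearity that is $C^{1,1}$ near the origin, where $G$ has its corner. Our proof combines Sturm's counting of sign changes with the non-colliding particles of Karlin and McGregor \cite{KM} and Dyson \cite{Dy}; see also \cite{BH} for Gelfand's many-particle approach to Sturm's theorem. It ends with the backward uniqueness argument of Agmon and Nirenberg \cite{AN} and Bardos and Tartar \cite{BT}.

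Section~\ref{sec:trees} recalls the two trees. Section~\ref{sec:back} treats the backward tree and Section~\ref{sec:forw} the forward tree; the main result is Theorem~\ref{thm:main}. Section~\ref{sec:concl} contains closing remarks. For numerical experiments we refer to \cite{PPYZ}.

\section{The Coupled Trinomial Trees}\label{sec:trees}

Let $\dt=1/N$, $t_n=n\dt$ and $x_i=ih$ for $i\in\mathbb Z$, with $h\le1$. Put
\[
\lambda=\frac{\os^2\dt}{h^2}=\frac{2\oa\dt}{h^2},\qquad
\delta_h^+f_i=\frac{f_{i+1}-f_i}{h},\qquad
\delta_h^2f_i=\frac{f_{i+1}-2f_i+f_{i-1}}{h^2}.
\]
Limits are taken along a sequence of meshes with $h\to0$. Grid functions $f_i^n$ converge locally uniformly to $f$ if $f_i^n-f(t_n,x_i)\to0$ uniformly over the nodes in each compact set. The positive constants $c,C$ do not depend on the mesh.

\begin{assumption}\label{ass}
We have $\us>0$, the function $\phi$ is continuous with polynomial growth, and at least one of the following holds:
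\begin{enumerate}
\item[(a)] $\lambda\le\lambda_0$ for a constant $\lambda_0<1$;
\item[(b)] $\lambda\le1$, $\phi\in C^2(\R)$, and $\phi''$ has polynomial growth.
\end{enumerate}
\end{assumption}

\subsection{The backward tree}

The discrete value $U$, its curvature $V$ and the flux $W$ are defined by $U_i^N=\phi(x_i)$ and
\begin{equation}\label{eq:back}
V^n=\delta_h^2U^n,\qquad W^n=G(V^n),\qquad U^n=U^{n+1}+\dt\,W^{n+1}.
\end{equation}
The discrete feedback is $a_i^n=a(V_i^{n+1})$.

\subsection{The forward tree}

Let $X^h_0=0$. Given $X^h_n=x_i$, the chain moves to each of $x_{i\pm1}$ with probability $a_i^n\dt/h^2$ and otherwise stays at $x_i$. Its masses $p_i^n=P(X_n^h=x_i)$ satisfy the forward recursion
\[
p^{n+1}=p^n+\dt\,\delta_h^2(a^np^n).
\]
We write $\mu_t^h$ for the law of $X^h_{\lfloor Nt\rfloor}$. The chain is a martingale whose steps have variance at most $\os^2\dt$, so
\begin{equation}\label{eq:var}
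E|X_n^h-X_l^h|^2\le\os^2|t_n-t_l| .
\end{equation}

\section{Analysis of the Backward Tree}\label{sec:back}

\subsection{Reduction to a linear scheme}

Consider the scheme
\begin{equation}\label{eq:lin}
f^n=f^{n+1}+\dt\,b^n\,\delta_h^2f^{n+1},\qquad \ua\le b_i^n\le\oa .
\end{equation}
It is solved by $U$, with $b^n=a^n$. It is also solved by $W$, with other coefficients: we have $V^n-V^{n+1}=\dt\,\delta_h^2W^{n+1}$, and every difference quotient of $G$ lies in $[\ua,\oa]$. So estimates for \eqref{eq:lin} apply to both. Let $\rho(x)=\cosh(x/4)$ and $|f|_\rho=\sup_i|f_i|/\rho(x_i)$.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\lambda\le1$ and let $f$ solve \eqref{eq:lin}.
\begin{enumerate}
\item[(i)] $|f^n|_\rho\le e^{\oa}|f^N|_\rho$ for all $n$.
\item[(ii)] Suppose $|f^N-g|_\rho\to0$, where $g$ is continuous with polynomial growth. Then, along a subsequence, $f$ converges locally uniformly on $[0,1]\times\R$ to a continuous function with terminal value $g$.
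\end{enumerate}
\end{lemma}

\begin{proof}
Each $f_i^n$ is a convex combination of values of $f^{n+1}$, and $\delta_h^2\rho\le\rho$. This gives (i).

Compactly supported Lipschitz functions approximate $g$ uniformly after division by $\rho$. By (i), linearity and the Arzel\`a--Ascoli theorem, it suffices to find a modulus of continuity when $f^N$ is $L$-Lipschitz. The slopes $q=\delta_h^+f$ satisfy
\[
q_i^n=q_i^{n+1}+\frac{\dt}{h^2}\Bigl[b^n_{i+1}(q^{n+1}_{i+1}-q^{n+1}_i)+b_i^n(q^{n+1}_{i-1}-q^{n+1}_i)\Bigr].
\]
This is again a convex combination, so every $f^l$ is $L$-Lipschitz. For $n<l$, the value $f_i^n$ is the expectation of $f^l$ under the chain with coefficients $b$ started at $(t_n,x_i)$. As in \eqref{eq:var}, it follows that $|f_i^n-f_i^l|\le L\os|t_n-t_l|^{1/2}$.
\end{proof}

For rough terminal data we need a smoothing estimate. Put
\[
\langle f,g\rangle=h\sum_if_ig_ie^{-|x_i|},\qquad \|f\|^2=\langle f,f\rangle ,
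\]
and note that $\|f\|\le C|f|_\rho$.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $\lambda\le\lambda_0<1$, and let $f$ solve \eqref{eq:lin} with $|f^N|_\rho<\infty$. For $0<\tau\le1$ put $\zeta_n=(\tau-t_n)^+$. Then, for small $h$,
\[
\max_n\zeta_n^2\|\delta_h^+f^n\|^2+\dt\sum_{t_n<\tau}\zeta_n^2\|\delta_h^2f^{n+1}\|^2\le C\dt\sum_{t_n<\tau}\|f^{n+1}\|^2 .
\]
\end{lemma}

\begin{proof}
Neighbouring weights differ by a factor of at most $e^h$. Summation by parts and the inequality $(g_{i+1}-g_i)^2\le2g_{i+1}^2+2g_i^2$ therefore give
\begin{equation}\label{eq:sbp}
\bigl|\langle\delta_h^+f,\delta_h^+g\rangle+\langle\delta_h^2f,g\rangle\bigr|\le C\|\delta_h^+f\|\,\|g\|,
\qquad \|\delta_h^+g\|^2\le4e^hh^{-2}\|g\|^2 .
\end{equation}
Taking $g=f$, we obtain
\begin{equation}\label{eq:interp}
\|\delta_h^+f\|^2\le2\|f\|\,\|\delta_h^2f\|+C\|f\|^2 .
\end{equation}
Now write $f=f^{n+1}$ and $g=b^n\delta_h^2f$. Then $f^n=f+\dt\,g$ and $\|g\|^2\le\oa\langle\delta_h^2f,g\rangle$. Expanding the square and using \eqref{eq:sbp},
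\[
\|\delta_h^+f^n\|^2\le\|\delta_h^+f\|^2-2(1-\lambda e^h)\dt\,\langle\delta_h^2f,g\rangle+C\dt\,\|\delta_h^+f\|\,\|\delta_h^2f\| .
\]
Since $\langle\delta_h^2f,g\rangle\ge\ua\|\delta_h^2f\|^2$, Young's inequality yields, for small $h$,
\[
\|\delta_h^+f^n\|^2+2c\dt\,\|\delta_h^2f\|^2\le(1+C\dt)\|\delta_h^+f\|^2 .
\]
Multiply by $\zeta_n^2$ and use $\zeta_n^2\le\zeta_{n+1}^2+2\dt\,\zeta_n$:
\[
\zeta_n^2\|\delta_h^+f^n\|^2+2c\dt\,\zeta_n^2\|\delta_h^2f\|^2\le\zeta_{n+1}^2\|\delta_h^+f\|^2+C\dt\,\zeta_n\|\delta_h^+f\|^2 .
\]
By \eqref{eq:interp}, the last term is at most $c\dt\,\zeta_n^2\|\delta_h^2f\|^2+C\dt\|f\|^2$. Summing over $n$ proves the lemma.
\end{proof}

\subsection{Convergence of the value and of its second differences}

\begin{theorem}\label{thm:back}
Under Assumption~\ref{ass}, $u\in C^{1,2}([0,1)\times\R)$, and
\[
U\to u\ \text{ locally uniformly on }[0,1]\times\R,\qquad
V\to u_{xx}\ \text{ locally uniformly on }[0,1)\times\R .
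\]
Moreover, $w=G(u_{xx})$ satisfies
\begin{equation}\label{eq:sob}
w,\ w_x,\ w_{xx},\ w_t\in L^2\bigl((0,\tau)\times\R,\ e^{-|x|}dx\,dt\bigr)\qquad\text{for every }\tau<1 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Compactness.} By Lemma~\ref{lem:max}, a subsequence of $U$ converges to a continuous function $\tilde u=O(\rho)$ with $\tilde u(1,\cdot)=\phi$. We claim that, along a further subsequence, $W$ converges locally uniformly on $[0,1)\times\R$ to a continuous function $\tilde w$. In case (b) this is Lemma~\ref{lem:max}(ii) with $g=G(\phi'')$.

In case (a), Lemma~\ref{lem:energy} for $U$ gives $\dt\sum_n(1-t_n)^2\|W^{n+1}\|^2\le C$. We insert this in Lemma~\ref{lem:energy} for $W$, with cutoff time $(1+\tau)/2$, and use \eqref{eq:lin}. For each $\tau<1$ we get
\begin{equation}\label{eq:W}
\max_{t_n\le\tau}\|\delta_h^+W^n\|^2+\dt\sum_{t_n\le\tau}\Bigl(\|W^{n+1}\|^2+\|\delta_h^2W^{n+1}\|^2+\Bigl\|\frac{W^{n+1}-W^n}{\dt}\Bigr\|^2\Bigr)\le C_\tau .
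\end{equation}
By the Cauchy--Schwarz inequality, $\|W^n-W^l\|\le C_\tau|t_n-t_l|^{1/2}$ up to time $\tau$. Hence $\|W^n\|\le C_\tau$ as well. Similarly, $W^n$ is locally $\frac12$-H\"older in $x$, uniformly in the mesh. Finally, the one-dimensional inequality
\[
\max_{|x_i|\le R}f_i^2\le C_R\|f\|\bigl(\|f\|+\|\delta_h^+f\|\bigr),
\]
applied to $W^n$ and to $W^n-W^l$, shows that $W$ is locally bounded and $\frac14$-H\"older in $t$. The claim follows from the Arzel\`a--Ascoli theorem.

\emph{Step 2. The limit.} Since $G^{-1}$ is Lipschitz, $V\to G^{-1}(\tilde w)$. By \eqref{eq:back}, $\tilde u_{xx}=G^{-1}(\tilde w)$ and $\tilde u_t=-\tilde w$ as distributions. The right-hand sides are continuous, so $\tilde u$ is a classical solution of \eqref{eq:G}. For $\epsilon>0$, the function
\[
\psi=\tilde u+\epsilon\bigl(e^{\oa(1-t)}\cosh x+1/t\bigr)
\]
satisfies $\psi_t+G(\psi_{xx})<0$. If $u-\psi$ were positive somewhere, it would attain its maximum in $(0,1)\times\R$, contrary to the definition of a viscosity subsolution. Hence $u\le\tilde u$. Replacing $\epsilon$ by $-\epsilon$ gives $u\ge\tilde u$ in the same way. The limit does not depend on the subsequence, so the whole sequence converges.

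Statement \eqref{eq:sob} concerns $u$ alone, so we may choose meshes with $\lambda=\frac12$. It then follows from \eqref{eq:W} by weak lower semicontinuity.
\end{proof}

\begin{remark}
For the convergence $U\to u$ alone, $\lambda\le1$ suffices without smoothness of $\phi$. Indeed, the difference of two solutions of \eqref{eq:back} solves \eqref{eq:lin}. Lemma~\ref{lem:max}(i), and its limit along meshes with $\lambda=\frac12$, then reduce the assertion to $\phi\in C_c^\infty(\R)$, which falls under (b). Thus Theorems 3.1, 4.1 and 4.2 of \cite{PPYZ} are recovered, the limit of the flux being $G(u_{xx})$.
\end{remark}

\section{Convergence of the Forward Tree}\label{sec:forw}

\subsection{The Fokker--Planck equation}

Let $b:[0,1]\times\R\to[\ua,\oa]$ be Borel, and consider
\begin{equation}\label{eq:FP}
\partial_t\mu=\partial_{xx}(b\mu),\qquad\mu_0=\delta_0 .
\end{equation}

\begin{definition}[Weak solution]
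A weakly continuous family $(\mu_t)_{0\le t\le1}$ of probability measures is a \emph{weak solution} of \eqref{eq:FP} if, for all $t$ and all $\varphi\in C_c^\infty([0,1]\times\R)$,
\begin{equation}\label{eq:weak}
\int\varphi(t,\cdot)\,d\mu_t=\varphi(0,0)+\int_0^t\!\!\int(\varphi_t+b\,\varphi_{xx})\,d\mu_s\,ds .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:FP}
Equation \eqref{eq:FP} has at most one weak solution. If $\mu$ is one, then $\mu_t(dx)\,dt$ has a density in $L^2((0,1)\times\R)$.
\end{lemma}

\begin{proof}
Let $r$ be a weak solution or a difference of two weak solutions. After a cutoff we may test with $e^{i\xi x}$, which gives $\partial_t\hat r_t=-\xi^2\,\widehat{br_t}$. Let $\gamma_\epsilon$ be the centred Gaussian density with variance $\epsilon$. Multiply by $2\xi^{-2}e^{-\epsilon\xi^2}\overline{\hat r_t}$, take real parts and integrate. By Plancherel's theorem,
\begin{equation}\label{eq:Fourier}
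4\pi\int_0^1\!\!\int\bigl(\gamma_\epsilon*(br_t)\bigr)(\gamma_\epsilon*r_t)\,dx\,dt
=\int\frac{|\hat r_0|^2-|\hat r_1|^2}{\xi^2}\,e^{-\epsilon\xi^2}d\xi .
\end{equation}
First take $r=\mu$. Since $\mu\ge0$, the left side is at least $4\pi\ua\|\gamma_\epsilon*\mu\|_{L^2}^2$. Since $1-|\hat\mu_1|^2\le\min(1,2\oa\xi^2)$, the right side is bounded as $\epsilon\to0$. This gives the density.

Next let $r$ be a difference of two solutions. It lies in $L^2$ and $r_0=0$, so letting $\epsilon\to0$ in \eqref{eq:Fourier} gives $\iint br^2\le0$. Thus $r_t=0$ for almost every $t$, and for every $t$ by continuity.
\end{proof}

\subsection{The switching set and the discrete control}

Let $O=\{(t,x)\in[0,1)\times\R:u_{xx}(t,x)\ne0\}$. The function $a(u_{xx})$ is locally constant on $O$. By Theorem~\ref{thm:back}, for every compact $K\subset O$ and all sufficiently fine meshes,
\begin{equation}\label{eq:exact}
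a_i^n=a\bigl(u_{xx}(t,x_i)\bigr)\qquad\text{whenever }t_n\le t<t_{n+1}\text{ and }(t,x_i)\in K .
\end{equation}
The complement of $O$ is negligible.

\begin{proposition}\label{prop:null}
Let $\us>0$, and let $\phi$ be continuous, of polynomial growth and not affine. For every $t\in[0,1)$, the set $\{x:u_{xx}(t,x)=0\}$ has Lebesgue measure zero.
\end{proposition}

Appendix~\ref{app} contains the proof. If $\phi$ is affine, then $V\equiv0$ and $u_{xx}\equiv0$, so $a_i^n\equiv a(u_{xx})\equiv\oa$. In both cases bounded convergence gives the following form of \cite[Lemma 4.4]{PPYZ}, which is not needed below.

\begin{corollary}
Under Assumption~\ref{ass}, the piecewise constant interpolant of $a_i^n$ converges to $a(u_{xx})$ in $L^p((0,1)\times(-R,R))$ for all $1\le p<\infty$ and $R>0$.
\end{corollary}

\subsection{Weak convergence to the responsive distribution}

\begin{theorem}\label{thm:main}
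Under Assumption~\ref{ass}, equation \eqref{eq:FP} with $b=a(u_{xx})$ has exactly one weak solution $\mu$, and
\[
\mu_t^h\to\mu_t\ \text{ weakly for every }t\in[0,1],\qquad
\mu_t^h\,dt\to\mu_t\,dt\ \text{ weakly on }[0,1]\times\R .
\]
For every weak solution $X^*$ of \eqref{eq:SDE}, the law of $X_t^*$ is $\mu_t$. In particular,
\[
\sum_ip_i^N\delta_{x_i}\to\mu_\phi\ \text{ weakly},\qquad\int\phi\,d\mu_\phi=\mathbb E[\phi(X)] .
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Every limit solves a Fokker--Planck equation.} By \eqref{eq:var}, the laws $\mu_t^h$ have bounded second moments, and the Wasserstein distance between $\mu^h_t$ and $\mu^h_s$ is at most $\os(|t-s|+\dt)^{1/2}$. Hence, along a subsequence, $\mu_t^h\to\mu_t$ weakly for all $t$, where $\mu$ is a weakly continuous family of probability measures. The measures
\[
\nu^h=\sum_{n<N}\sum_ia_i^n\,p_i^n\,\mathbf 1_{[t_n,t_{n+1})}(t)\,dt\,\delta_{x_i}(dx)
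\]
lie between $\ua\,\mu_t^h\,dt$ and $\oa\,\mu_t^h\,dt$. Along a further subsequence they therefore converge weakly to $b\,\mu_t\,dt$, for some Borel function $b$ with values in $[\ua,\oa]$. For a test function $\varphi$, Taylor's formula gives
\[
E\varphi(t_{n+1},X^h_{n+1})-E\varphi(t_n,X^h_n)
=\dt\sum_ip_i^n\,(\varphi_t+a_i^n\varphi_{xx})(t_n,x_i)+O\bigl(\dt(\dt+h^2)\bigr).
\]
Summing over $n<\lfloor Nt\rfloor$ and passing to the limit yields \eqref{eq:weak} for this $b$.

\emph{Step 2. The coefficient is $a(u_{xx})$.} This is clear if $\phi$ is affine. Otherwise, let $\psi\in C_c(O)$. By \eqref{eq:exact}, for fine meshes,
\[
\int\psi\,d\nu^h=\iint\psi\,a(u_{xx})\,d\mu_t^h\,dt .
\]
As $\psi\,a(u_{xx})$ is continuous, we may pass to the limit. Thus $b=a(u_{xx})$ almost everywhere on $O$ with respect to $\mu_t\,dt$. The complement of $O$ is Lebesgue null by Proposition~\ref{prop:null}, and hence $\mu_t\,dt$-null by Lemma~\ref{lem:FP}.

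\emph{Step 3. Conclusion.} Every subsequential limit solves \eqref{eq:FP} with $b=a(u_{xx})$. By It\^o's formula, so do the marginals of $X^*$. Lemma~\ref{lem:FP} shows that all these families coincide, and so the whole sequence converges.

Finally, $E\phi(X_N^h)=U_0^0\to u(0,0)$, while $E\rho(X^h_N)\le e^{\oa}$ by Lemma~\ref{lem:max}(i). The variables $\phi(X_N^h)$ are therefore uniformly integrable, and $\int\phi\,d\mu_1=u(0,0)$.
\end{proof}

\begin{remark}
Theorem 4.3 of \cite{PPYZ} is stated for piecewise constant densities, equal to $p_i^n/h$ on the grid cells. Spreading the mass over a cell moves it by at most $h$ in space and $\dt$ in time, so these densities have the same limits. The proof of convergence is unchanged if the feedback is read from $V^n_i$ instead of $V_i^{n+1}$, as in \cite[Section 4.3]{PPYZ}.
\end{remark}

\begin{remark}
If $\phi$ is not affine, the proof allows any value $a_i^n\in[\ua,\oa]$ at the nodes where $V_i^{n+1}=0$. If $\phi$ is affine, every node is of this kind. The conventions for the tree and the diffusion must then agree: choosing $\ua$ in the tree produces $\mathcal N(0,\us^2)$, whereas \eqref{eq:SDE} produces $\mathcal N(0,\os^2)$.
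\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass}, both trees are controlled by estimates for linear equations whose coefficients are only known to lie in $[\ua,\oa]$. These estimates give the regularity of $u$, the convergence of the second differences and the uniqueness of the forward limit. The jump of the feedback matters only on $\{u_{xx}=0\}$, which is a null set unless $\phi$ is affine. The method uses that the space variable is one-dimensional and that $\us>0$. It gives no rate of convergence for the forward measures.

\begin{thebibliography}{99}
\small
\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.
\bibitem{An} S.~Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390 (1988), 79--96.
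\bibitem{BG} A.~Banerjee and N.~Garofalo. Space-like strong unique continuation for fully nonlinear parabolic equations. arXiv:2612.08587, 2026.
\bibitem{BT} C.~Bardos and L.~Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.
\bibitem{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4 (1991), 271--283.
\bibitem{BR} N.~Belaribi and F.~Russo. Uniqueness for Fokker--Planck equations with measurable coefficients and applications to the fast diffusion equation. \emph{Electron. J. Probab.} 17 (2012), 1--28.
\bibitem{BH} P.~B\'erard and B.~Helffer. Sturm's theorem on the zeros of sums of eigenfunctions: Gelfand's strategy implemented. arXiv:1807.03990, 2018.
\bibitem{BC} H.~Brezis and M.~G. Crandall. Uniqueness of solutions of the initial-value problem for $u_t-\Delta\varphi(u)=0$. \emph{J. Math. Pures Appl.} 58 (1979), 153--163.
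\bibitem{DL} H.~Dong and Z.~Li. On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle. arXiv:2609.25568, 2026.
\bibitem{Dy} F.~J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962), 1191--1198.
\bibitem{HPRY} F.~Hirsch, C.~Profeta, B.~Roynette and M.~Yor. \emph{Peacocks and Associated Martingales, with Explicit Constructions}. Springer, 2011.
\bibitem{KM} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959), 1141--1164.
\bibitem{Kr80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Kr16} N.~V. Krylov. On parabolic equations in one space dimension. \emph{Comm. Partial Differential Equations} 41 (2016), 644--664.
\bibitem{KD} H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed. Springer, 2001.
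\bibitem{PPYZ} Z.~Pei, S.~Peng, X.~Yue and X.~Zheng. Responsive distribution of G-normal random variables. arXiv:2604.09103, 2026.
\bibitem{Peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
\bibitem{PFV} D.~M. Pooley, P.~A. Forsyth and K.~R. Vetzal. Numerical convergence properties of option pricing PDEs with uncertain volatility. \emph{IMA J. Numer. Anal.} 23 (2003), 241--267.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:null}}\label{app}

Write $v=u_{xx}$ and $w=G(v)=-u_t$. Both are continuous on $[0,1)\times\R$. By \eqref{eq:sob} and the chain rule,
\begin{equation}\label{eq:v}
v_t+w_{xx}=0,\qquad w_t=a(v)\,v_t\qquad\text{almost everywhere},
\end{equation}
and $t\mapsto w(t,\cdot)$ is continuous in $L^2(e^{-|x|}dx)$. The proposition is the combination of Lemmas~\ref{lem:space} and~\ref{lem:time} below.

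For Lemma~\ref{lem:space} we subtract from $v$ a small, rapidly oscillating solution. On a zero set of positive measure this creates $m$ alternations of sign, each of size at least $e^{-Cm}$. A monotone integral shows that this is impossible for large $m$.

\subsection{Two explicit functions}

\begin{lemma}[An oscillating solution]\label{lem:wave}
There is a continuous function $Z$ on $[0,\infty)\times(-\infty,0]$, with $|Z|\le1$ and with bounded weak derivatives $Z_t$, $G(Z)_x$, $G(Z)_{xx}$, such that
\[
Z_t+G(Z)_{xx}=0,\qquad Z(0,x)=e^{\kappa x}\chi(x).
\]
Here $\kappa>0$, and $\chi$ is continuous, has period $1$ and takes both signs.
\end{lemma}

\begin{proof}
Try $Z=e^{\Lambda t}G^{-1}(g(x-2t))$ with $\Lambda>1/\ua$. The equation becomes $a(g)g''-2g'+\Lambda g=0$. For a constant coefficient $a$, this is solved by the arc
\[
e^{x/a}\sin(\pi x/\ell_a),\qquad0\le x\le\ell_a=\frac{\pi a}{\sqrt{a\Lambda-1}},
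\]
whose final slope is $-e^{\ell_a/a}$ times its initial slope. Join positive arcs with $a=\oa$ and negative arcs with $a=\ua$ alternately, scaled so that the slopes match. The result is a $C^1$ solution $g$ on $\R$, equal to $e^{\kappa_0x}$ times a function of period $P$, where
\[
P=\ell_{\oa}+\ell_{\ua},\qquad \kappa_0=\frac{\ell_{\oa}/\oa+\ell_{\ua}/\ua}{P}.
\]
As $\Lambda\downarrow1/\ua$ we have $\kappa_0\to1/\ua$, so we can fix $\Lambda\le2\kappa_0$. Then $Z$ and the stated derivatives are $O(e^{\kappa_0x+(\Lambda-2\kappa_0)t})$, and hence bounded. Finally, replace $Z$ by a small positive multiple of $Z(P^2t,Px)$.
\end{proof}

Let $m\ge2$, $M=\binom m2$ and $\theta=\ua/\oa$. For $s>0$ and $x=(x_1,\dots,x_m)$ with $x_1<\dots<x_m$, put
\[
\Pi(x)=\prod_{i<j}(x_j-x_i),\qquad
\Psi(s,x)=\Pi(x/s)^\theta\exp\Bigl(-\frac{|x|^2}{4\oa s}\Bigr).
\]
In this appendix the $x_k$ are real variables, and $\partial_k=\partial/\partial x_k$.

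\begin{lemma}[A supersolution]\label{lem:Psi}
For all $\alpha_1,\dots,\alpha_m\in[\ua,\oa]$ we have $\sum_k\alpha_k\partial_k^2\Psi\le\partial_s\Psi$.
\end{lemma}

\begin{proof}
Let $\xi=\nabla\log\Pi$, and note that $\partial_k\xi_k\le0$. The Vandermonde product is harmonic and homogeneous of degree $M$, so $\sum_k\partial_k\xi_k=-|\xi|^2$ and $x\cdot\xi=M$. Hence
\[
\sum_k\alpha_k\frac{\partial_k^2\Psi}{\Psi}
\le\oa\,\Bigl|\theta\xi-\frac{x}{2\oa s}\Bigr|^2-\ua\theta|\xi|^2
=-\frac{\theta M}{s}+\frac{|x|^2}{4\oa s^2}=\frac{\partial_s\Psi}{\Psi}.\qedhere
\]
\end{proof}

\subsection{Propagation of zeros in space}

\begin{lemma}\label{lem:space}
Let $0\le t_0<1$. If $S=\{x:v(t_0,x)=0\}$ has positive measure, then $S=\R$.
\end{lemma}

\begin{proof}
Suppose not. After a translation and possibly a reflection, $v(t_0,0)\ne0$ and $S\cap(-\infty,0)$ has positive measure. Fix $t_1\in(t_0,1)$ and $\eta>0$ such that $|v(t,0)|>\eta$ on $[t_0,t_1]$. Fix $\beta>0$ such that each of $\{\chi>\beta\}$ and $\{\chi<-\beta\}$ has measure at least $3\beta$ per period. By Lebesgue's density theorem there is a bounded interval $I\subset(-\infty,0)$ with $|I\setminus S|\le\beta|I|$. In Steps 2 and 3, the constants $c,C$ do not depend on $m$.

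For $m\ge2$ let $\nu=4m/|I|$. On $[t_0,t_1]\times(-\infty,0]$ define
\[
z=\eta Z\bigl(\nu^2(t-t_0),\nu x\bigr),\qquad y=v-z,\qquad Y=G(v)-G(z).
\]
Then $y_t+Y_{xx}=0$, and $Y=\alpha y$ for a measurable function $\alpha$ with values in $[\ua,\oa]$. Moreover, $y(t,0)$ has a fixed strict sign. Choose alternating signs $\varepsilon_1,\dots,\varepsilon_m$ with $\varepsilon_my(t,0)<0$, and put
\[
y_k=\bigl(\varepsilon_ky(t,x_k)\bigr)^+,\qquad
F(t)=\int_{x_1<\dots<x_m<0}\Psi\Bigl(t-t_0+\frac1m,\,x\Bigr)\prod_{k=1}^my_k\,dx .
\]

\emph{Step 1. $F$ is nondecreasing.} By \eqref{eq:sob} and the Gaussian decay of $\Psi$ and $\partial_s\Psi$, the function $F$ is absolutely continuous and may be differentiated under the integral. For almost every $t$, the function $Y(t,\cdot)$ is locally in $H^2$, both $Y$ and $Y_x$ are $O(e^{|x|/2})$, and
\[
\partial_ty_k=-\varepsilon_kY_{xx}\mathbf 1_{\{\varepsilon_kY>0\}} .
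\]
Fix such a $t$, an index $k$, and the variables $x_j$ for $j\ne k$, with $\prod_{j\ne k}y_j>0$. The variable $x_k$ ranges over $(x_{k-1},x_{k+1})$, where $x_0=-\infty$ and $x_{m+1}=0$. By the choice of signs, $\varepsilon_kY<0$ at each finite end of this interval.

Let $J$ be a component of $\{\varepsilon_kY>0\}$ in this interval. Then $\Psi$ is smooth on $\overline J$. At each finite end of $J$, the function $\varepsilon_kY$ vanishes and has nonpositive outward derivative. Two integrations by parts give
\[
\int_J\Psi\,\partial_ty_k\,dx_k=-\int_J\Psi\,\varepsilon_kY_{xx}\,dx_k\ge-\int_J\alpha(t,x_k)\,y_k\,\partial_k^2\Psi\,dx_k .
\]
Sum over $J$, multiply by $\prod_{j\ne k}y_j$, integrate in the other variables and sum over $k$. By Lemma~\ref{lem:Psi},
\[
F'(t)\ge\int\Bigl(\partial_s\Psi-\sum_k\alpha(t,x_k)\,\partial_k^2\Psi\Bigr)\prod_jy_j\,dx\ge0 .
\]
These integrals converge absolutely. Indeed, let $d=x_{l+1}-x_l$ be the smallest gap. Then $\partial_k^2\Psi=O\bigl((1+|x|^2+d^{-2})\Psi\bigr)$. If $y_ly_{l+1}>0$, then $Y$ has a zero between $x_l$ and $x_{l+1}$, so $y_ly_{l+1}=O(d^2e^{|x|})$.

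\emph{Step 2. A lower bound at $t_0$.} Divide $I$ into $4m$ cells of length $1/\nu$. In at least $2m$ of them, the complement of $S$ has measure at most $2\beta/\nu$. Take every second such cell, to obtain cells $I_1<\dots<I_m$ with $\operatorname{dist}(I_i,I_j)\ge(j-i)/\nu$ for $i<j$. The sets
\[
S_k=\{x\in I_k\cap S:-\varepsilon_k\chi(\nu x)>\beta\}
\]
have measure at least $\beta/\nu$. On $S_k$ we have $y(t_0,\cdot)=-z(t_0,\cdot)$, and therefore $\int_{S_k}y_k\,dx_k\ge e^{-Cm}$ at time $t_0$. For $x\in S_1\times\dots\times S_m$ we have $m|x|^2\le Cm^2$ and
\[
\Pi(mx)\ge c^M\prod_{j=0}^{m-1}j!\ge c^Mm^Me^{-m^2},
\]
because $j!\ge m^je^{-m}$. Consequently
\[
F(t_0)\ge e^{-Cm^2}m^{\theta M}.
\]

\emph{Step 3. An upper bound at $t_1$.} Let $\gamma=1/(16\oa)$. For $r\ge0$ we have $r\le C\sqrt m\,e^{\gamma r^2/m}$. Since $\sum_{i<j}(x_j-x_i)^2\le m|x|^2$, it follows that $\Pi(x)\le(C\sqrt m)^Me^{\gamma|x|^2}$. At time $t_1$ the parameter $s$ lies in $[t_1-t_0,2]$, so $\Psi\le e^{Cm^2}m^{\theta M/2}e^{-\gamma|x|^2}$. Hence
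\[
F(t_1)\le e^{Cm^2}m^{\theta M/2}\Bigl(\int_{-\infty}^0\bigl(|v(t_1,r)|+\eta\bigr)e^{-\gamma r^2}dr\Bigr)^m\le e^{Cm^2}m^{\theta M/2}.
\]

The three steps give $\theta\binom m2\log m\le Cm^2$, which is false for large $m$.
\end{proof}

\subsection{Propagation of zeros in time}

\begin{lemma}\label{lem:time}
If $v(t_0,\cdot)\equiv0$ for some $t_0\in[0,1)$, then $\phi$ is affine.
\end{lemma}

\begin{proof}
Let $\omega=e^{-|x|}$. At each time put
\[
(f,g)=\int\frac{fg}{a(v)}\,\omega\,dx,\qquad H=(w,w),\qquad D=\int w_x^2\,\omega\,dx .
\]
By \eqref{eq:sob}, $H$ and $D$ are locally absolutely continuous on $[0,1)$. Their derivatives are $H'=2(w,w_t)$ and $D'=-2\int w_t(\omega w_x)_x\,dx$. For $H$ we use here that $a(v)=a(w)$ and that $s\mapsto s^2/a(s)$ is $C^1$.

Set $r=\frac12a(v)\operatorname{sgn}(x)\,w_x$ and $q=w_t+r$. By \eqref{eq:v}, $(\omega w_x)_x=-(q+r)\,\omega/a(v)$. Hence, for almost every $t$,
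\[
H'=2(w,q-r),\qquad D=(w,q+r),\qquad D'=2(q,q)-2(r,r),\qquad(r,r)\le\tfrac14\oa D .
\]
By the Cauchy--Schwarz inequality,
\[
D'H-DH'=2\bigl[H(q,q)-(w,q)^2\bigr]+2(w,r)^2-2H(r,r)\ge-\tfrac12\oa DH .
\]
Thus $e^{\oa t/2}D/H$ is nondecreasing on every interval where $H>0$.

Suppose that $H(t_1)>0$ for some $t_1\in(t_0,1)$, and let $t_*$ be the last zero of $H$ before $t_1$. Then $D\le CH$ on $(t_*,t_1]$, and so $H'=2D-4(w,r)\le CH$ there. Gronwall's inequality gives $H(t_1)\le CH(t_*)=0$, a contradiction. Therefore $u(t,\cdot)$ is affine for all $t\in[t_0,1)$, and so is its pointwise limit $\phi$.
\end{proof}

\end{document}
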